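\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\lstar}{\lambda_{L\epsilon}^\star}

\begin{document}
\title{An Elementary Proof of the Surrogate Duality Gap Bound for Sufficiently Accurate Model Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model of a dynamical system can be fitted subject to constraints on its accuracy. In practice one solves the dual of a parameterized, sampled version of this problem, and Zhang, Paternain, and Ribeiro bounded the resulting change in optimal value. Their proof rests on a strong duality theorem derived from Lyapunov's convexity theorem, and on a uniform law of large numbers. This paper gives a short proof that uses neither. The duality step reduces to expanding a square, and the sampling step reduces to the ordinary law of large numbers. For the deterministic systems of the original theorem, the entropy hypothesis is not needed at all. A separate short argument covers noisy data. We make explicit the hypotheses that the original proof inherits from the duality theorem, and show that the statement is false without them.
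\end{abstract}

\section{Introduction}
A planner often needs its dynamics model to be more accurate in some regions than in others. \textit{Sufficiently Accurate} model learning \cite{zkpr,zpr} expresses such requirements as constraints. The resulting problem is posed over functions, involves an unknown distribution, and need not be convex. It is therefore parameterized, sampled, and dualized. The main theorem of Zhang, Paternain, and Ribeiro \cite[Theorem 1]{zpr} bounds the combined effect of these three steps on the optimal value.

The proof in \cite{zpr} translates the problem into the form of \cite{ribeiro}, whose zero duality gap theorem follows from Lyapunov's convexity theorem and a separating hyperplane. That theorem is applied to the problem and to a tightened copy, and the two are compared by a sensitivity inequality, following \cite{eisen}. Finally, a uniform convergence theorem \cite{vapnik} is applied over all parameters and multipliers. Related bounds for convex losses \cite{chamon20} and nonconvex losses \cite{chamon23} are proved in the same three stages. Kalogerias and Pougkakiotis \cite{kp} extend the duality theorem to more function classes, again by convexity of vector measures and separation. The recent analysis of Rahimi, Pougkakiotis, and Kalogerias \cite{rpk} combines their result with Rademacher bounds.

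The proof given here rests on three observations. (i) The upper bound needs only weak duality and finitely many models. (ii) Once the constraints are tightened, a quadratic penalty with a finite weight dominates the primal value. Changing a model on one small cell at a time shows that the penalized value is at most the tightened dual value. This replaces Lyapunov's theorem, separation, Slater's condition, and the sensitivity inequality. (iii) A class that allows such changes also allows choosing the best model separately at each input. For a deterministic system, no model can beat that choice on any sample, so a single sample average replaces uniform convergence.

Each device has a history. Obtaining multipliers from a quadratic penalty is classical \cite{mcshane}, and changes on a small cell are the needle variations of optimal control \cite{pontryagin}. Summing one-cell changes is the basic estimate of the block-coordinate Frank--Wolfe method \cite{bcfw}. The closest relative of (ii) that we know is \cite[Proposition 2.6]{bonnans}, which bounds the gap between a smooth aggregative problem and its randomized relaxation by a second-order expansion. Step (iii) is an elementary case of the interchange of minimization and integration \cite[Theorem 14.60]{rw}. For noisy data we use the symmetrization argument of Vapnik and Chervonenkis \cite{vc}. Our contribution is the way these ideas are combined; no result from these works is assumed.

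Section \ref{sec:saml} sets up the problem, Section \ref{sec:approx} states the theorem and compares it with the original wording, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:conclusion} concludes. The appendices give counterexamples and variants, which the proof does not use.

\section{Sufficiently Accurate Model Learning}\label{sec:saml}
The systems considered in \cite{zpr} have the form
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t).
\end{equation}
We call $z=(x_t,u_t)$ the input; it ranges over a compact set $\mathcal{Z}$. A sample is a random transition $s=(z,x_{t+1})$ in a sample space $\mathcal{S}$. The data are \textit{noise-free} if they obey \eqref{eq:system}, so that $\mathcal{S}$ is the graph of $f$. All functions are Borel, and inequalities between vectors are read entrywise.

Let $\Phi$ be a class of models $\phi:\mathcal{Z}\to\mathbb{R}^n$. We are given a loss $\ell_0(s,\phi)\in\mathbb{R}$ and constraint functions $\bg(s,\phi)\in\mathbb{R}^K$, which depend on $\phi$ through its prediction $\phi(z)$. The indicator factors of \cite{zpr} are absorbed into them. With $R(\phi)=\E\,\ell_0(s,\phi)$ and $G(\phi)=\E\,\bg(s,\phi)$, the problem is
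\begin{equation}\label{eq:primal}
P^\star=\inf\{R(\phi):\phi\in\Phi,\ G(\phi)\le 0\}.
\end{equation}
Its Lagrangian and dual function are
\[
\Lag(\phi,\lambda)=R(\phi)+\lambda^\top G(\phi),\qquad
d(\lambda)=\inf_{\phi\in\Phi}\Lag(\phi,\lambda).
\]
Restricting the infimum to feasible models gives weak duality: $d(\lambda)\le P^\star$ for $\lambda\ge0$.

\begin{assumption}\label{as:lip}
There are $B,L>0$ such that $|\ell_0|\le B$ and $\|\bg\|_2\le B$ on $\mathcal{S}\times\Phi$, and each entry $h$ of $(\ell_0,\bg)$ satisfies
\[
\E|h(s,\phi)-h(s,\psi)|\le L\,\E\|\phi-\psi\|_\infty,\qquad \phi,\psi\in\Phi.
\]
\end{assumption}

The Lipschitz condition is Assumption 1 of \cite{zpr}. Boundedness is what \cite{zpr} draws from its compactness hypotheses, and we need no other form of compactness of $\Phi$.

A \textit{splice} is a function obtained by partitioning $\mathcal{Z}$ into finitely many Borel cells and using one member of $\Phi$ on each cell.

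\begin{assumption}\label{as:splice}
The distribution of $z$ has no atoms. For every splice $\chi$, we have $\inf_{\phi\in\Phi}\Prob(\phi(z)\ne\chi(z))=0$.
\end{assumption}

The proof in \cite{zpr} inherits these conditions from \cite{ribeiro}. Nonatomicity appears in \cite[Theorem 2]{zpr}, and the duality theorem quoted there is proved for decomposable classes, which contain their splices; see \cite[Section 1.1]{kp}. Our approximate form is weaker, in the spirit of the densely decomposable classes of \cite{kp}. It holds for all Borel maps into a compact set and, by Lusin's theorem, for all continuous maps into a compact convex set.

Since the losses are bounded, $(R(\chi),G(\chi))$ is a limit of pairs $(R(\phi),G(\phi))$ with $\phi\in\Phi$. Hence, whenever $J$ is a continuous function of $(R,G)$,
\begin{equation}\label{eq:splice}
J(\chi)\ge\inf_{\phi\in\Phi}J(\phi)\quad\text{for every splice }\chi.
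\end{equation}

\section{Problem Approximation}\label{sec:approx}
Let $\Phi_\theta=\{\phi_\theta:\theta\in\Theta\}\subseteq\Phi$ be a parameterized class, and let $s_1,s_2,\ldots$ be independent samples. The empirical Lagrangian and the empirical dual value are
\begin{align*}
\Lag_N(\theta,\lambda)&=\frac1N\sum_{i=1}^N\big[\ell_0(s_i,\phi_\theta)+\lambda^\top\bg(s_i,\phi_\theta)\big],\\
D_N^\star&=\sup_{\lambda\in\Lambda}\inf_{\theta\in\Theta}\Lag_N(\theta,\lambda),
\end{align*}
where $\Lambda\subset\mathbb{R}^K_+$ is the compact space of multipliers. Measurability is left implicit in \cite{zpr}. We adopt the usual convention that makes $D_N^\star$ a random variable.

\begin{assumption}\label{as:meas}
There is a countable $\Theta_0\subseteq\Theta$ such that each function $(\ell_0,\bg)(\cdot,\phi_\theta)$ is a pointwise limit of a sequence of such functions with parameters in $\Theta_0$.
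\end{assumption}

This is automatic when $\Theta$ is a subset of a Euclidean space and the losses are continuous in $\theta$, as in the examples of \cite{zpr}.

\begin{definition}\label{def:univ}
For $\epsilon>0$, call $\Phi_\theta$ \textit{$\epsilon$-universal} if every $\phi\in\Phi$ admits a $\theta$ with $\E\|\phi-\phi_\theta\|_\infty\le\epsilon$.
\end{definition}

The norm may be taken at the random input or over all inputs, provided it is the same as in Assumption \ref{as:lip}.

When the constraints of \eqref{eq:primal} are tightened by $\tau\ge0$, the dual value becomes
\begin{equation}\label{eq:tight}
D(\tau)=\sup_{\lambda\ge0}\big[d(\lambda)+\tau\|\lambda\|_1\big].
\end{equation}
As in \cite{zpr}, let $\lstar$ attain this supremum for $\tau=L\epsilon$. There $\Lambda$ is chosen following \cite{no}, that is, large enough to contain the optimal multipliers. We only need it to contain either $\lstar$ or a maximizer of $d$. Call that point $\bar\lambda$; in both cases $d(\bar\lambda)\ge d(\lstar)$.

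Finally, the random VC-entropy $H(r,N)$ \cite{vapnik} is the logarithm of the size of a smallest $r$-net, in the maximum norm, of the set of vectors
\[
\big(\ell_0(s_i,\phi_\theta)+\lambda^\top\bg(s_i,\phi_\theta)\big)_{i=1}^N,\qquad \theta\in\Theta,\ \lambda\in\Lambda.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:lip}--\ref{as:meas} hold, that \eqref{eq:primal} is feasible, and that $\Phi_\theta$ is $\epsilon$-universal. Put
\[
\Delta=L\epsilon\big(\|\lstar\|_1+1\big),
\]
let $\delta>\Delta$, and write $\gamma=\delta-\Delta$. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\Prob\big(|P^\star-D_N^\star|\le\delta\big)=1
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The data are noise-free.
\item[(b)] The data are arbitrary, and $H(r,N)/N\to0$ in probability for some $0<r<(\gamma+L\epsilon)/2$, such as $r=\gamma/2$.
\end{enumerate}
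\end{theorem}

\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

Theorem 1 of \cite{zpr} asserts \eqref{eq:main} for the system \eqref{eq:system} and the same $\delta$, under the further hypothesis $H(\gamma,N)/N\to0$. Case (a) proves it without that hypothesis. The printed statement does not list Assumption \ref{as:splice}, although its proof relies on it. Read literally for an arbitrary compact class, the statement is false (Example \ref{ex:splice}).

Case (b) is included because the argument of \cite{zpr} does not use the absence of noise. The uniform convergence theorem quoted there requires sublinear entropy at \textit{every} scale $r>0$, so (b) contains what that argument yields for noisy data. With noise, the single scale $\gamma$ does not suffice, and the factor $1/2$ is best possible (Example \ref{ex:noise}). The same factor is known from uniform convergence \cite{dgz,aiyer}.

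\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first prove two deterministic inequalities, \eqref{eq:upper} and \eqref{eq:lower}, and then transfer each of them to the sample.

\subsection{Function Approximation Error}
By Assumption \ref{as:lip} and Definition \ref{def:univ}, replacing a model by its approximation changes $R$ and each entry of $G$ by at most $L\epsilon$. So for every $\lambda\ge0$,
\begin{equation}\label{eq:upper}
\begin{aligned}
\inf_\theta\Lag(\phi_\theta,\lambda)&\le d(\lambda)+L\epsilon(\|\lambda\|_1+1)\\
&\le d(\lstar)+\Delta\le P^\star+\Delta.
\end{aligned}
\end{equation}
The first step is as in \cite{eisen,zpr}. The other two are the definition of $\lstar$ and weak duality. The opposite direction comes from the following lemma.

\begin{lemma}\label{lem:penalty}
For every $\tau>0$, we have $P^\star\le D(\tau)$.
\end{lemma}

\begin{proof}
Put $c=2B/\tau^2$ and
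\[
J(\phi)=R(\phi)+c\big\|[G(\phi)+\tau\one]_+\big\|_2^2,\qquad J^\star=\inf_{\Phi}J.
\]
A feasible model has $J\ge R\ge P^\star$, and an infeasible one has $J\ge-B+c\tau^2=B\ge P^\star$. Thus $P^\star\le J^\star$, and it remains to show $J^\star\le D(\tau)$.

Fix $\alpha>0$ and partition $\mathcal{Z}$ into cells of probabilities $p_1,\ldots,p_m\le\alpha$. This is possible because $\mathcal{Z}$ is compact and each point has a neighborhood of probability at most $\alpha$. Given $\phi,\psi\in\Phi$, let $\phi_j$ equal $\psi$ on cell $j$ and $\phi$ elsewhere. Set
\[
w=[G(\phi)+\tau\one]_+,\quad \lambda=2cw,\quad a_j=G(\phi_j)-G(\phi).
\]
Then $G(\phi_j)+\tau\one\le w+a_j$ and $\|a_j\|_2\le2Bp_j$. Using \eqref{eq:splice} and expanding the square,
\begin{align*}
J^\star\le J(\phi_j)&\le R(\phi_j)+c\|w+a_j\|_2^2\\
&\le J(\phi)+\Lag(\phi_j,\lambda)-\Lag(\phi,\lambda)+4cB^2p_j^2.
\end{align*}
Since $\Lag$ is an expectation, its changes on the separate cells add up to its change from $\phi$ to $\psi$. Summing over $j$ gives
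\begin{equation}\label{eq:sum}
mJ^\star\le mJ(\phi)+\Lag(\psi,\lambda)-\Lag(\phi,\lambda)+4cB^2\alpha.
\end{equation}
The multiplier $\lambda\ge0$ does not depend on $\psi$, and
\begin{align*}
\inf_{\psi\in\Phi}\Lag(\psi,\lambda)+\tau\|\lambda\|_1&\le D(\tau),\\
\Lag(\phi,\lambda)+\tau\|\lambda\|_1&=R(\phi)+2c\|w\|_2^2\ge J(\phi).
\end{align*}
Hence $mJ^\star\le(m-1)J(\phi)+D(\tau)+4cB^2\alpha$. Taking the infimum over $\phi$ leaves $J^\star\le D(\tau)+4cB^2\alpha$. Let $\alpha\to0$.
\end{proof}

With $\tau=L\epsilon$, the lemma gives
\begin{equation}\label{eq:lower}
d(\bar\lambda)\ge d(\lstar)\ge P^\star-L\epsilon\|\lstar\|_1=P^\star-\Delta+L\epsilon.
\end{equation}

\subsection{Empirical Error}
\subsubsection{Upper bound}
By \eqref{eq:upper}, the open sets
\[
\{\lambda:\Lag(\phi_\theta,\lambda)<P^\star+\Delta+\gamma/2\},\qquad\theta\in\Theta,
\]
cover $\Lambda$. Take a finite subcover, indexed by $T\subseteq\Theta$. Apply the law of large numbers to the finitely many entries of $(\ell_0,\bg)(\cdot,\phi_\theta)$, $\theta\in T$. Since $\Lambda$ is bounded, almost surely we have $\Lag_N(\theta,\lambda)\le\Lag(\phi_\theta,\lambda)+\gamma/2$ on $T\times\Lambda$ for all large $N$. For those $N$,
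\begin{equation}\label{eq:empupper}
D_N^\star\le\sup_{\lambda\in\Lambda}\min_{\theta\in T}\Lag_N(\theta,\lambda)\le P^\star+\delta.
\end{equation}
This holds with or without noise.

\subsubsection{Lower bound}
Let the data be noise-free, and write
\[
Q_\theta(s)=\ell_0(s,\phi_\theta)+\bar\lambda^\top\bg(s,\phi_\theta),\qquad q=\inf_{\theta\in\Theta}Q_\theta.
\]
List $\Theta_0$ as $\theta_1,\theta_2,\ldots$, so that $q=\inf_jQ_{\theta_j}$. At each input $z$, use the first of $\phi_{\theta_1},\ldots,\phi_{\theta_m}$ that minimizes $Q_{\theta_j}(z,f(z))$. This defines a splice $\chi$, so \eqref{eq:splice} gives
\[
\E\min_{j\le m}Q_{\theta_j}=\Lag(\chi,\bar\lambda)\ge d(\bar\lambda).
\]
By bounded convergence, $\E q\ge d(\bar\lambda)$. The law of large numbers and \eqref{eq:lower} now give, almost surely,
\[
D_N^\star\ge\inf_\theta\Lag_N(\theta,\bar\lambda)\ge\frac1N\sum_{i=1}^Nq(s_i)\longrightarrow\E q>P^\star-\delta.
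\]
Together with \eqref{eq:empupper}, this shows that almost surely $|P^\star-D_N^\star|\le\delta$ for all large $N$. Case (a) is proved.

\subsection{Probabilistic Bound for Noisy Data}
In case (b) only the lower bound remains. Define $\eta>0$ by $2r+2\eta=\gamma+L\epsilon$, and let $M=B(1+\max_{\lambda\in\Lambda}\|\lambda\|_2)$. Let $\Lag_N'$ be the empirical Lagrangian of $s_{N+1},\ldots,s_{2N}$, and consider the events
\begin{align*}
E&=\{\exists\theta:\ \Lag_N(\theta,\bar\lambda)<d(\bar\lambda)-2r-2\eta\},\\
F&=\{\exists\theta:\ \Lag_N'(\theta,\bar\lambda)-\Lag_N(\theta,\bar\lambda)>2r+\eta\}.
\end{align*}
Outside $E$, \eqref{eq:lower} gives $D_N^\star\ge P^\star-\delta$. So it suffices to show $\Prob(E)\to0$.

Fix $s_1,\ldots,s_N$ for which $E$ occurs, and a witness $\theta$. Then $\Lag_N'(\theta,\bar\lambda)$ has mean at least $d(\bar\lambda)$ and variance at most $M^2/N$. By Chebyshev's inequality, it is at least $d(\bar\lambda)-\eta$ with probability at least $1/2$ once $N\ge2M^2/\eta^2$. Thus $\Prob(E)\le2\Prob(F)$.

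Now exchange each pair $s_i,s_{N+i}$ according to an independent fair sign $\sigma_i$, which does not change $\Prob(F)$. Condition on the $2N$ samples before the exchange and fix a smallest $r$-net for them, with entries in $[-M,M]$. If $F$ occurs after the exchange, some net vector $v$ has $\sum_{i=1}^N\sigma_i(v_{N+i}-v_i)>N\eta$. Hoeffding's inequality states that $\Prob(\sum_i\sigma_ib_i>u)\le\exp(-u^2/(2\|b\|_2^2))$ for $u>0$. A union bound and bounded convergence therefore give
\[
\Prob(F)\le\E\min\Big\{1,\ e^{H(r,2N)-N\eta^2/(8M^2)}\Big\}\longrightarrow0.
\]
This proves case (b). \hfill$\qedsymbol$

\section{Conclusion}\label{sec:conclusion}
The surrogate duality gap bound follows, with its original constant, from a penalty estimate and the law of large numbers. Splicing does two jobs: it controls the duality gap and, for a deterministic system, it prevents the sample from pulling the dual value down in the limit. The entropy of the parameterization enters the bound only when the data are noisy. As in \cite{zpr}, the result concerns optimal values, and makes no claim about the feasibility of a particular trained model.

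\appendices
\section{Necessity of the Hypotheses}

\begin{example}\label{ex:splice}
\textbf{Two Models.}
Let $f=0$ and let $\Phi=\Phi_\theta$ consist of the constants $0$ and $1$. Take $\ell_0=\phi(z)$, the single constraint function $\frac12-\phi(z)$, $L=1$, $\epsilon=0.1$, and $\Lambda=[0,2]$. The class is compact, the model $1$ is strictly feasible, and the entropy is bounded in $N$ at every scale. Since $d(\lambda)=\min\{\lambda/2,1-\lambda/2\}$, we have $\lstar=1$ and $\Delta=0.2$. Yet $P^\star=1$ and $D_N^\star=1/2$ for every sample, so \eqref{eq:main} fails for $\delta=0.3$.

If $z$ is uniform on a square, only the splicing half of Assumption \ref{as:splice} is violated. If $\mathcal{Z}$ is a point, only nonatomicity is violated. Neither can be dropped.
\end{example}

\begin{example}\label{ex:noise}
\textbf{Fitting Pure Noise.}
Hold the control fixed, and let $z$ and $x_{t+1}$ be independent and uniform on $[0,1]$. Let $\Phi$ be all Borel maps into $[0,1]$. Let $\Phi_\theta$ be the countable family of step functions in $\Phi$ with rational values and breakpoints, which is $\epsilon$-universal for every $\epsilon>0$. For $L\ge10$ take
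\[
\ell_0=\min\{1,L|\phi(z)-x_{t+1}|\},\quad \bg=-1,\quad \epsilon=L^{-2},
\]
and $\Lambda=\{0\}$. Then $\lstar=0$, $\Delta=1/L$, and $P^\star=1-1/L$.

The sampled inputs are almost surely distinct, and then the loss vectors of the step functions are dense in $[0,1]^N$. Hence $D_N^\star=0$. Also $H(r,N)=0$ for every $r>1/2$, because one vector near the center of the cube is an $r$-net. So \eqref{eq:main} fails for $\delta=1-2/L$, although $\gamma=1-3/L$ satisfies $H(\gamma,N)=0$. Taking $L$ large shows that $r=\gamma/2$ in case (b) cannot be replaced by $r=\kappa\gamma$ for any constant $\kappa>1/2$.
\end{example}

\section{Variants of the Hypotheses}

\subsection{Other Function Classes}
Case (b) uses Assumption \ref{as:splice} only through Lemma \ref{lem:penalty}. It therefore holds for any class with zero duality gap, which is the property that \cite{zpr} imports, because then $P^\star=D(0)\le D(\tau)$.

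The proof of the lemma also works when $\Phi$, $R$, and the entries of $G$ are convex. Take $\phi_j=\phi+(\psi-\phi)/m$ and $a_j=(G(\psi)-G(\phi))/m$ for every $j$. Convexity gives \eqref{eq:sum} with $\alpha=1/m$, and the rest is unchanged.

In either situation, suppose that $\Phi$ is compact in the supremum norm and that the losses are Lipschitz in $\phi$ uniformly in $s$. Finite nets of $\Phi_\theta\times\Lambda$ then bound $H(r,N)$ independently of $N$, so \eqref{eq:main} holds for every $\delta>\Delta$.

\subsection{The Case $L\epsilon=0$}
Assume strict feasibility, as \cite[Theorems 2 and 3]{zpr} do: $G(\phi_0)\le-\tau_0\one$ for some $\phi_0\in\Phi$ and $\tau_0>0$. Then $D(\tau_0)\le R(\phi_0)\le B$. By \eqref{eq:tight}, $D$ is convex, so for $0<\tau<\tau_0$,
\[
P^\star\le D(\tau)\le(1-\tau/\tau_0)D(0)+(\tau/\tau_0)B.
\]
Letting $\tau\to0$ extends Lemma \ref{lem:penalty} to $\tau=0$. The rest of Section \ref{sec:proof} applies as written, with $r<\gamma/2$ in case (b).

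\subsection{Measurability}
Case (b) uses Assumption \ref{as:meas} only to make its events measurable. The same is true of case (a) when $\Phi$ consists of all Borel maps into a compact set $Y$. Let $h(z,y)$ be the value of $\ell_0+\bar\lambda^\top\bg$ at the sample $(z,f(z))$ and the prediction $y$. For a bounded Borel $h$ on $\mathcal{Z}\times Y$, the function $q(z)=\inf_yh(z,y)$ is universally measurable, and for each $\eta>0$ there is a universally measurable $y(z)$ with $h(z,y(z))\le q(z)+\eta$ \cite[Propositions 7.47 and 7.50]{bs}. Such a map agrees almost surely with a member of $\Phi$. Thus $\E q\ge d(\bar\lambda)$, and this $q$ serves in the lower bound.

\begin{thebibliography}{99}
\bibitem{zkpr} C. Zhang, A. Khan, S. Paternain, and A. Ribeiro, ``Sufficiently accurate model learning,'' arXiv:1902.06862, 2019.
\bibitem{zpr} C. Zhang, S. Paternain, and A. Ribeiro, ``Sufficiently accurate model learning for planning,'' arXiv:2102.06099, 2021.
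\bibitem{ribeiro} A. Ribeiro, ``Optimal resource allocation in wireless communication and networking,'' \emph{EURASIP J. Wireless Commun. Netw.}, art. 272, 2012.
\bibitem{eisen} M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, ``Learning optimal resource allocations in wireless systems,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 10, 2019.
\bibitem{vapnik} V. N. Vapnik, ``An overview of statistical learning theory,'' \emph{IEEE Trans. Neural Netw.}, vol. 10, no. 5, 1999.
\bibitem{chamon20} L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, ``The empirical duality gap of constrained statistical learning,'' arXiv:2002.05183, 2020.
\bibitem{chamon23} L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, ``Constrained learning with non-convex losses,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 3, 2023.
\bibitem{kp} D. Kalogerias and S. Pougkakiotis, ``Strong duality in risk-constrained nonconvex functional programming,'' arXiv:2206.11948.
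\bibitem{rpk} H. Rahimi, S. Pougkakiotis, and D. Kalogerias, ``Constrained learning with universally learnable concept classes,'' arXiv:2608.08414, 2026.
\bibitem{mcshane} E. J. McShane, ``The Lagrange multiplier rule,'' \emph{Amer. Math. Monthly}, vol. 80, 1973.
\bibitem{pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
\bibitem{bcfw} S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, ``Block-coordinate Frank--Wolfe optimization for structural SVMs,'' in \emph{Proc. ICML}, 2013.
\bibitem{bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366, 2022.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
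\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol. 16, no. 2, 1971.
\bibitem{no} A. Nedi\'c and A. Ozdaglar, ``Subgradient methods for saddle-point problems,'' \emph{J. Optim. Theory Appl.}, vol. 142, 2009.
\bibitem{dgz} R. M. Dudley, E. Gin\'e, and J. Zinn, ``Uniform and universal Glivenko--Cantelli classes,'' \emph{J. Theoret. Probab.}, vol. 4, 1991.
\bibitem{aiyer} S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, ``Scale-sensitive shattering: Learnability and evaluability at optimal scale,'' arXiv:2605.13684, 2026.
\bibitem{bs} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\end{thebibliography}

\end{document}
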